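# Uncapacitated assortment competition under the multinomial logit model: learning the best equilibrium from one's own sales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sellers who compete in assortments under an unknown multinomial logit model and observe only their own sales. Such a market can have many Nash equilibria, one of which is best for every seller. We construct a threshold policy such that, if all sellers use it for $T$ periods, each loses $O(\sqrt{T\log T})$ revenue against two benchmarks: her best response in every single period, and her best equilibrium revenue. The constant is absolute. It does not depend on the number of products or sellers, the no-purchase probability, or any revenue gap. A matching lower bound holds even for a central planner, so competition raises the optimal single-seller rate $\sqrt T$ by a factor of order $\sqrt{\log T}$. The stochastic approximation policy of Peeters and den Boer is optimal for a single seller, but against a copy of itself it can lose order $T/\log^2T$ on the first benchmark and order $T$ on the second, however it is tuned.

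**KEYWORDS**
assortment competition, equilibrium selection, incomplete information, multinomial logit model, stochastic approximation

## 1 | INTRODUCTION

Under the uncapacitated multinomial logit (MNL) model, a seller can learn her optimal assortment without estimating demand. Peeters and den Boer (2022) show that it suffices to offer each product whose revenue is at least a weighted average of her past earnings. This stochastic approximation policy (SAP) never asks where a lost customer went. It can therefore be run unchanged when the customer went to a competitor, who may be running it too.

What happens then? When one seller enlarges her assortment, the others earn less and respond by enlarging theirs. An experiment that costs one seller almost nothing can be expensive for a rival, and it can push the whole market into a poor equilibrium.

We ask whether a policy that uses only the seller's own revenues can keep responding well to its rivals and also secure the best equilibrium revenue. We show that SAP does not, construct a policy that does, and determine the optimal rate.

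### 1.1 | Literature review

For a single seller, the optimal assortment consists of the products whose revenue exceeds a threshold (Talluri & van Ryzin, 2004). Chen et al. (2021) and Peeters and den Boer (2022) use this structure to obtain the optimal regret $O(\sqrt T)$, independently of the number of products. Both assume stationary demand, which fails when rivals learn. Foussoul et al. (2023) allow general changes in MNL demand, as well as a capacity constraint. Their bound grows with the number of products, and it is of order $T^{2/3}$ when there are many changes of constant total size.

Besbes and Sauré (2016) analyze assortment competition with known MNL demand. For sellers with exclusive products they establish the existence of a Pareto-dominant equilibrium. Aouad and den Boer (2021) introduce learning in assortment games and show that an algorithm of $\varepsilon$-greedy type can learn a collusive outcome, in which sellers need not be best responding. For learning under price competition, see Loots and den Boer (2023) and Bichler et al. (2024). Pricing by sellers who ignore their rivals is studied by Cooper et al. (2015) and Wu and Zeevi (2026).

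In general games, the payoff-based rule of Pradelski and Young (2012) selects an efficient equilibrium in the long run. Our second benchmark is the analogue of regret against the agent-optimal stable matching in Liu et al. (2020). We are not aware of an earlier regret guarantee against the best equilibrium of an assortment game.

We borrow three ideas. Monotone best-response iteration reaches an extreme equilibrium (Topkis, 1979; Milgrom & Roberts, 1990). Agrawal et al. (2019) hold an assortment fixed until a no-purchase occurs. Safe exploration certifies an action before trying it (Sui et al., 2015). The difficulty here is to carry out the monotone iteration from noisy private observations, at a cost independent of its number of steps and without a known smoothness constant.

### 1.2 | Contributions and outline

Theorem 1 gives a deterministic policy with loss $O(\sqrt{T\log T})$ against both benchmarks. The guarantee against best responses holds for arbitrary rivals who never withdraw a product, regardless of the number and size of their moves. Theorem 2 shows that no policies achieve a better rate against both benchmarks, even with two sellers, three products and a unique equilibrium. Theorem 3 establishes the failure of SAP.

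Section 2 describes the model. Section 3 contains the policy and the matching bounds, and Section 4 treats SAP. The proofs are in the appendices.

## 2 | MODEL

There are $M$ sellers and $T\ge2$ periods. Seller $j$ owns a finite nonempty set of products $\mathcal N_j$, and these sets are disjoint. Product $i$ has a revenue $w_i\in(0,1]$ and a preference parameter $v_i>0$. We write $v(S)=\sum_{i\in S}v_i$ and call this collection of data a *market*.

In period $t$ each seller chooses an assortment $S_{j,t}\subseteq\mathcal N_j$. One customer arrives and buys an offered product $i$ with probability
$$
\frac{v_i}{1+\sum_{k=1}^M v(S_{k,t})}.
$$
With the remaining probability the customer buys nothing. The revenue $X_{j,t}$ of seller $j$ equals $w_i$ if her product $i$ is bought. Otherwise $X_{j,t}=0$, and we say that she has *lost* the customer.

A seller knows $T$ and the revenues of her own products, and she observes only her own $X_{j,t}$. She knows no preference parameters and need not know that she has rivals.

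The rivals affect seller $j$ only through her *outside weight*
$$
u_{j,t}:=1+\sum_{k\ne j}v(S_{k,t}).
$$
For $u>0$ define
$$
r_j(S,u):=\frac{\sum_{i\in S}v_iw_i}{u+v(S)},\qquad \rho_j^*(u):=\max_{S\subseteq\mathcal N_j}r_j(S,u).
$$
Her *regret* is the loss against the best response in each period:
$$
\Delta_j(T):=\mathbb E\sum_{t=1}^T\big(\rho_j^*(u_{j,t})-r_j(S_{j,t},u_{j,t})\big).
$$
This is at least the loss against the best fixed assortment in hindsight.

The one-period game has a pure Nash equilibrium $\bar S=(\bar S_1,\dots,\bar S_M)$ that every seller weakly prefers to every other equilibrium (see Section 3). Let $\bar u_j$ and $\bar\rho_j=\rho_j^*(\bar u_j)$ be the outside weight and expected revenue of seller $j$ at $\bar S$. Her *shortfall* is
$$
\Gamma_j(T):=T\bar\rho_j-\mathbb E\sum_{t=1}^T X_{j,t}.
$$

When $M=1$, both quantities equal the usual regret. With several sellers they differ: repeated play of a poor equilibrium has zero regret and linear shortfall. The objective is to keep both small for every seller. We assume no lower bound on the no-purchase probability and no separation between assortments.

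## 3 | ASSORTMENT COMPETITION

We first describe best responses. Fix a seller and omit her index. For $\rho>0$ let
$$
S_\rho:=\{i\in\mathcal N:w_i\ge\rho\},\qquad V(\rho):=v(S_\rho),\qquad G(\rho):=\sum_{i\in\mathcal N} v_i\Big(\frac{w_i}{\rho}-1\Big)^+.
$$
Define the probability of losing a customer and the *slack* by
$$
P(\rho,u):=\frac{u}{u+V(\rho)},\qquad s(\rho,u):=1-\frac{G(\rho)}{u}.
$$
The slack is at most one and is nondecreasing in both arguments. A direct calculation gives
$$
\rho-r(S_\rho,u)=\rho\,P(\rho,u)\,s(\rho,u). \tag{1}
$$

The difference $r(S,u)-\rho$ has the sign of $\sum_{i\in S}v_i(w_i/\rho-1)-u$, and the maximum of this sum over $S$ is $G(\rho)$. Hence $s(\rho,u)$ has the sign of $\rho-\rho^*(u)$. In particular $G(\rho^*(u))=u$, and both $S_{\rho^*(u)}$ and $\{i:w_i>\rho^*(u)\}$ are best responses. Adding a product of the latter set to any assortment that lacks it strictly increases revenue, so that set is the smallest best response.

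This gives a short proof of the equilibrium result of Besbes and Sauré (2016) in our setting. Start from empty assortments and repeatedly let all sellers move to their smallest best responses. Since $\rho^*$ is decreasing, the assortments grow, and the process stops at an equilibrium $\bar S$. By induction, every equilibrium, whether pure, mixed or correlated, almost surely contains each iterate. Its outside weights are therefore at least $\bar u_j$, and its revenues are at most $\bar\rho_j$.

### 3.1 | A policy for incomplete information

The policy starts with the highest possible threshold and lowers it only when the slack is certified to be positive. Put
$$
L:=\lceil45\log T\rceil,\qquad \varepsilon:=\min\{1/2,\sqrt{L/T}\}.
$$

**Cautious descent policy (CDP)**

1. **Initialization.** Set $\theta_1:=1$, $c_0:=0$ and $k:=1$.

2. **Round $k$.** Offer $S_{\theta_k}$ until $4L$ customers have been lost. Let $\ell_k$ be the number of periods in the round, and put
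$$
W_k:=\sum_{t\text{ in round }k}(X_t-\theta_k)^+,\qquad Q_k:=4L\theta_k,\qquad d_k:=\frac{\varepsilon c_{k-1}\ell_k}{L}.
$$

3. **Certificate.** For $h\le k$ write $W_{h,k}:=\sum_{l=h}^kW_l$, $Q_{h,k}:=\sum_{l=h}^kQ_l$ and $D_{h,k}:=\sum_{l=h+1}^kd_l$. Compute
$$
\hat s_{h,k}:=1-\frac{W_{h,k}}{Q_{h,k}}-4\sqrt{\frac{L}{Q_{h,k}}},
$$
$$
c_k:=\max\Big\{0,\ c_{k-1}-d_k,\ \max_{h\le k}\big(\hat s_{h,k}-D_{h,k}\big)\Big\}.
$$

4. **Descent.** Set $\theta_{k+1}:=\max\{\varepsilon,(1-\varepsilon c_k)\theta_k\}$, increase $k$ by one, and return to step 2.

The policy stops after period $T$, so the last round may be incomplete. Note that $0\le c_k\le1$.

The quantity $\hat s_{h,k}$ is a lower confidence bound on the slack during rounds $h,\dots,k$. Expansion by rivals can only increase the slack, so it never invalidates this bound. Maximizing over $h$ lets the seller notice a recent expansion quickly.

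The seller's own descent does consume slack. Lowering the threshold by a fraction $\kappa$ consumes at most about $\kappa/P$. The factor $1/P$ is unknown and may be huge, but the length of the next round measures it. This is the purpose of the debit $d_k$, and it is why no bound on the no-purchase probability is needed.

### 3.2 | Regret upper bound

**Theorem 1** *There is an absolute constant $\overline C$ such that the following hold for every market and every $T\ge2$.*

*(i) If seller $j$ uses CDP and her outside weight is nondecreasing over time, then*
$$
\Delta_j(T)\le\overline C\sqrt{T\log T}.
$$
*The outside weight may depend on the entire history.*

*(ii) If all sellers use CDP, then for every $j$,*
$$
\max\{\Delta_j(T),\Gamma_j(T)\}\le\overline C\sqrt{T\log T}.
$$

The proof rests on three lemmas about a seller who satisfies the hypothesis of part (i). Let $\rho_t$ be her threshold in period $t$, let $s_t:=s(\rho_t,u_t)$, and let $e_k$ be the last period of round $k$. The lemmas hold on a concentration event $\mathcal E$, defined in Appendix A, that has probability at least $1-6/T^2$.

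First, the certificates are valid.

**Lemma 1** *On $\mathcal E$, every complete round $k$ satisfies $c_k\le s_{e_k}^+$.*

Second, the seller does not descend too far. An approximate statement is enough for her own revenue. Her rivals need an exact one, because a single product just below the optimal threshold can take most of their customers.

**Lemma 2** *On $\mathcal E$ the following hold.*

*(a) For all $t$, we have $\rho_t\ge(1-\varepsilon)\rho^*(u_t)$.*

*(b) Let $\bar u\ge1$, $\bar\rho=\rho^*(\bar u)$ and $\bar V=v(\{i:w_i>\bar\rho\})$, and suppose that $\bar u/(\bar u+\bar V)>\varepsilon$. If $t<T$ and $u_t\le\bar u$, then $\rho_{t+1}>\bar\rho$.*

Third, she descends fast enough. This is the main step.

**Lemma 3** *There is an absolute constant $C$ such that, on $\mathcal E$,*
$$
\sum_{t=1}^T\big(\rho^*(u_t)-r(S_{\rho_t},u_t)\big)\le C\sqrt{LT}.
$$

When the slack is large, we charge the regret to the distance travelled by the threshold. When it is small, we write the regret as a weighted sum of the delays with which individual products are introduced. The weights telescope, which removes the number of products from the bound.

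The number of sellers drops out for a different reason. Fewer than $1/\varepsilon$ sellers have an equilibrium market share of at least $\varepsilon$, and the floor in step 4 keeps all the others inside their equilibrium assortments.

**Remark 1** The assortments themselves converge. Fix a market and take $T$ so large that every market share at $\bar S$ is below $1-\varepsilon$. With probability at least $1-6M/T^2$, Lemma 2(b) and induction keep all assortments inside $\bar S$. No profile strictly contained in $\bar S$ is an equilibrium. By Lemma 3, such profiles therefore occupy only $O(\sqrt{T\log T})$ periods, with a constant depending on the market. After that, the sellers offer exactly $\bar S$.

**Remark 2** Among all equilibria, $\bar S$ gives consumers the least variety. CDP selects it without communication or observation of rivals, and each seller's average gain from deviating tends to zero. A check that sellers are nearly best responding would thus not detect this selection.

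### 3.3 | Regret lower bound

The factor $\sqrt{\log T}$ is absent for a single seller (Chen et al., 2021). With two sellers it is unavoidable.

**Theorem 2** *For all sufficiently large $T$ there are two markets, each with two sellers, three products and a unique equilibrium, such that any pair of policies satisfies*
$$
\max_{j=1,2}\max\{\Delta_j(T),\Gamma_j(T)\}\ge\frac{1}{300}\sqrt{T\log T}
$$
*in at least one of them. This remains true if the sellers randomize jointly and share all observations.*

As in the lower bounds of Chen et al. (2021) and Peeters and den Boer (2022), we perturb a market in which a seller is indifferent about one product. The new feature is that the two possible errors have very different costs. Wrongly omitting the product costs its owner a small amount per period, whereas wrongly offering it costs her rival a constant. The second error must therefore have polynomially small probability, which requires a factor $\log T$ more observations.

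For policies that always offer their most profitable product, the proof gives the same bound for the shortfall alone. We do not determine whether the logarithm is necessary for the regret alone.

## 4 | STOCHASTIC APPROXIMATION UNDER COMPETITION

The policy SAP$(\alpha,\beta)$ of Peeters and den Boer (2022), with $\alpha\ge1$ and $\beta\ge\alpha-1$, starts from some $\rho_1\in[0,1]$, offers $S_{\rho_t}$, and updates
$$
\rho_{t+1}=\rho_t+a_t(X_t-\rho_t),\qquad a_t=\frac{\alpha}{t+\beta}.
$$
For a single seller whose no-purchase probability is at least $p_0$, they prove regret $O(\sqrt T)$ when $\alpha\ge1/p_0$. No tuning preserves this guarantee under competition.

**Theorem 3** *Let two sellers use SAP$(\alpha,\beta)$ with arbitrary initial thresholds. There is a $c>0$, depending only on $\alpha$ and $\beta$, such that the following hold for all sufficiently large $T$.*

*(i) In a fixed market with four products and no-purchase probability at least $1/15$, both sellers have $\Gamma_j(T)\ge cT$.*

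*(ii) There is a market with $O(\alpha\log T)$ products, a unique equilibrium and no-purchase probability at least $1/5$, in which*
$$
\Delta_1(T)+\Delta_2(T)\ge \frac{cT}{\log^2T}.
$$

The two failures have opposite causes. In part (i), SAP is too hasty at the start, and early bad luck locks both sellers into a poor equilibrium. In part (ii), it is too slow later on: the equilibrium lies at the end of a long chain of small best responses, and step sizes of order $1/t$ cannot traverse the chain in time. CDP avoids both because its step size is determined by the current certificate.

This comparison concerns worst-case rates. We have not optimized the constants, and we make no claim about numerical performance over short horizons.

## APPENDIX A: PROOFS OF THE RESULTS IN SECTION 3.2

Here $C$ denotes an absolute constant whose value may change from line to line. Put $P_t:=P(\rho_t,u_t)$. Conditionally on the past and on the assortments of period $t$, the three $[0,1]$-valued variables
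$$
\mathbf 1\{X_t=0\},\qquad \rho_t\mathbf 1\{X_t=0\},\qquad (X_t-\rho_t)^+
$$
have means $P_t$, $\rho_tP_t$ and $\rho_tP_t(1-s_t)$, respectively. Let $\mathcal E$ be the event that, for each of these sequences and each interval of periods, the sum $\Sigma$ and the sum of conditional means $\bar\Sigma$ satisfy
$$
\big|\sqrt\Sigma-\sqrt{\bar\Sigma}\big|\le\sqrt L. \tag{A1}
$$

To bound its probability we use Freedman's (1975) inequality. For a martingale started at zero with increments bounded by one in absolute value, the probability that it is at least $a$ while its total conditional variance is at most $b$ is at most $\exp(-a^2/(2a+2b))$.

Let $\lambda=5\log T\ge2$ and $a=\sqrt{2\lambda b}+2\lambda$, so that this bound is at most $T^{-5}$. Take a union bound over three sequences, two signs, at most $T^2$ intervals and $b\in\{1,\dots,T\}$. The total conditional variance is at most $\bar\Sigma$. Thus, with probability at least $1-6/T^2$, all the sums satisfy
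$$
|\Sigma-\bar\Sigma|\le\sqrt{2\lambda(\bar\Sigma+1)}+2\lambda\le\sqrt{2\lambda\bar\Sigma}+3\lambda.
$$
If $x=|\sqrt\Sigma-\sqrt{\bar\Sigma}|>0$, division by $\sqrt\Sigma+\sqrt{\bar\Sigma}$ gives $x\le\sqrt{2\lambda}+3\lambda/x$, whence $x\le3\sqrt\lambda\le\sqrt L$. Therefore $\mathbb P(\mathcal E)\ge1-6/T^2$.

We work on $\mathcal E$ in the proofs of the three lemmas. A complete round contains exactly $4L$ lost customers, so (A1) gives
$$
L\le\sum_{t\text{ in round }k}P_t\le9L. \tag{A2}
$$
The upper bound also holds for an incomplete round.

As a function of $1/\rho$, the function $G$ is convex with subgradient $\sum_{i\in S_\rho}v_iw_i=\rho(G(\rho)+V(\rho))$. Hence, for $\rho'=(1-\kappa)\rho$ with $0\le\kappa<1$,
$$
\kappa\big(G(\rho)+V(\rho)\big)\le G(\rho')-G(\rho)\le\kappa\big(G(\rho')+V(\rho')\big). \tag{A3}
$$

**Proof of Lemma 1** For a complete round $k$ let $\sigma_k:=\sum P_ts_t/\sum P_t$, with sums over the round. The slack is nondecreasing within a round, so $\sigma_k\le s_{e_k}$.

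For $k\ge2$ write $\theta_k=(1-\kappa)\theta_{k-1}$, where $0\le\kappa\le\varepsilon c_{k-1}$. For $t$ in round $k$, the upper bound in (A3) gives
$$
(1-\kappa)s_t\ge s(\theta_{k-1},u_t)-\frac{\kappa}{P_t}\ge s_{e_{k-1}}-\frac{\kappa}{P_t}.
$$
Multiply by $P_t$, sum over the round and use (A2). This yields $(1-\kappa)\sigma_k\ge s_{e_{k-1}}-d_k$, and hence $\sigma_k^+\ge s_{e_{k-1}}^+-d_k$. Iterating,
$$
s_{e_k}^+\ge\sigma_k^+\ge s_{e_h}^+-D_{h,k}\qquad(h<k). \tag{A4}
$$

Now fix $h\le k$. Abbreviate $W=W_{h,k}$, $Q=Q_{h,k}$ and $\xi=\sqrt{L/Q}$. The corresponding sums of conditional means satisfy $\bar W=(1-\sigma)\bar Q$, where $\sigma$ is a weighted average of $\sigma_h,\dots,\sigma_k$. Two applications of (A1) give
$$
\sqrt{W/Q}\ge\sqrt{1-\sigma^+}-2\xi.
$$
This implies $W/Q\ge1-\sigma^+-4\xi$, so $\hat s_{h,k}\le\sigma^+$. By (A4),
$$
\hat s_{h,k}\le\max_{h\le l\le k}s_{e_l}^+\le s_{e_k}^++D_{h,k}.
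$$
By induction and (A4), also $c_{k-1}-d_k\le s_{e_k}^+$. Every term in the definition of $c_k$ is thus at most $s_{e_k}^+$. □

We also need a converse estimate. In the same notation, if $\sigma\ge0$ and $\xi\le1$, then (A1) gives $\sqrt{W/Q}\le\sqrt{1-\sigma}+2\xi$, and so $\hat s_{h,k}\ge\sigma-12\xi$. Consequently, for $y\in(0,1]$,
$$
\min_{h\le l\le k}\sigma_l\ge y\ \text{ and }\ Q_{h,k}\ge\frac{48^2L}{y^2}
\quad\Longrightarrow\quad c_k\ge\frac{3y}{4}-D_{h,k}. \tag{A5}
$$

**Proof of Lemma 2** Both claims hold while the threshold equals one, since $\rho^*(u)<1$. Any later value of the threshold was set after a round $k$ with $c_k>0$, and is at least $(1-\varepsilon c_k)\theta_k$.

For such a round, Lemma 1 gives $s_{e_k}>0$, that is, $\theta_k>\rho^*(u_{e_k})$. Since $\rho^*(u_t)$ is nonincreasing in $t$, part (a) follows.

For part (b), the round that set $\rho_{t+1}$ has $e_k\le t$, so $c_k\le s(\theta_k,\bar u)$. Moreover,
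$$
G(\theta_k)\ge\sum_{i:w_i>\bar\rho}v_i\Big(\frac{w_i}{\theta_k}-1\Big)=(\bar u+\bar V)\frac{\bar\rho}{\theta_k}-\bar V.
$$
Combining the two inequalities gives
$$
1-\frac{\bar\rho}{\theta_k}\ge\frac{c_k\bar u}{\bar u+\bar V}>\varepsilon c_k.
$$
Hence $(1-\varepsilon c_k)\theta_k>\bar\rho$. □

**Proof of Lemma 3** If $T<4L$, the sum is at most $T\le2\sqrt{LT}$. Assume $T\ge4L$, so that $\varepsilon T=L/\varepsilon=\sqrt{LT}$. Let $H_t:=\rho^*(u_t)-r(S_{\rho_t},u_t)$.

If $s_t\le0$, then $r(S_{\rho_t},u_t)\ge\rho_t$ by (1), and Lemma 2(a) gives $H_t\le\varepsilon$. If $s_t>0$, then $\rho^*(u_t)<\rho_t$, and (1) gives
$$
H_t\le\rho_tP_t. \tag{A6}
$$
Periods with $s_t\le0$ or $\rho_t\le2\varepsilon$ therefore contribute at most $2\varepsilon T$ in total.

Call each remaining period *far* if $s_t\ge1/2$ and *near* if $0<s_t<1/2$. When $\theta_k>2\varepsilon$, the floor in the descent step is inactive, so $\theta_{k+1}=(1-\varepsilon c_k)\theta_k$.

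*Step 1: far periods.* By (A2) and (A6), the far periods of round $k$ contribute at most $9L\theta_k=\frac94Q_k$.

Divide time into blocks of $\lfloor L/(16\varepsilon)\rfloor$ periods, the last possibly shorter. Since $L/\varepsilon\ge64$, there are at most $32\varepsilon T/L+1$ blocks. Consider a block with a far period, and let $h$ be the round containing its first far period. Round $h$ and the last round that meets the block contribute at most $18L$ together.

Any round $k$ strictly between these two is complete, and rounds $h+1,\dots,k$ lie inside the block. Thus $D_{h,k}\le1/16$. Since $s_{e_h}\ge1/2$, (A4) gives $\sigma_k\ge7/16$.

Among these rounds, those with $Q_{h+1,k}<110^2L$ contribute at most $CL$ together. For the others, (A5) gives $c_k\ge\frac{21}{64}-\frac1{16}>\frac14$. If such a round contains a far period, its contribution is at most
$$
9L\theta_k\le\frac{36L}{\varepsilon}(\theta_k-\theta_{k+1}).
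$$
The threshold falls by at most one over the whole horizon. Summing over blocks, the far periods contribute at most $C(\varepsilon T+L/\varepsilon)$.

*Step 2: decomposition of the near regret.* For an integer $q\ge0$ put $U=2^q$. Let *stage $q$* be the interval of periods with $U\le u_t<2U$, and let $T_q$ be its length. Define
$$
m_q:=\rho^*(U/2),\qquad p_q:=\frac{U}{U+V(m_q)}.
$$
In a near period of this stage, $G(\rho_t)>U/2=G(m_q)$, so $\rho_t<m_q$.

Number the seller's products so that $w_1\ge w_2\ge\cdots$, and put $V_i=v_1+\dots+v_i$ and $V_0=0$. As in (1),
$$
w_i-r(\{1,\dots,l\},u)=w_i\,s(w_i,u)\frac{u}{u+V_l}\qquad\text{for }l\in\{i-1,i\}.
$$
Adding the missing products of the smallest best response one at a time, we obtain for $s_t>0$
$$
H_t=\sum_{i:w_i<\rho_t}w_i\,s(w_i,u_t)^+\Big(\frac{u_t}{u_t+V_{i-1}}-\frac{u_t}{u_t+V_i}\Big).
$$
Let $\pi_i:=U/(U+V_i)$. The difference in parentheses equals $u_tv_i/((u_t+V_{i-1})(u_t+V_i))$, which is at most $2(\pi_{i-1}-\pi_i)$ during the stage. The near periods of stage $q$ thus contribute at most
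$$
2m_q\sum_{i:w_i<m_q}(\pi_{i-1}-\pi_i)B_i, \tag{A7}
$$
where $B_i$ is the sum of $s(w_i,u_t)^+$ over the periods of the stage with $\max\{w_i,2\varepsilon\}<\rho_t\le m_q$. Every product in (A7) satisfies $\pi_{i-1}\le p_q$ and $B_i\le T_q$.

*Step 3: the delay of one product.* Fix a product in (A7) with $\pi:=\pi_{i-1}\ge18\varepsilon$. For $g\in(0,1)$ let $J_g$ be the set of periods counted in $B_i$ for which $s(w_i,u_t)\ge g$. Since $u_t$ and $\rho_t$ are monotone, $J_g$ is an interval. We claim that
$$
|J_g|\le C\Big(\frac L\varepsilon\log\frac2g+\frac{L}{m_q\pi g^2}\Big). \tag{A8}
$$

Throughout $J_g$,
$$
P_t\ge\pi,\qquad G(\rho_t)\ge U/2,\qquad \rho_t>\rho^*(2U)\ge m_q/4.
$$
The last assertion uses $s_t\ge g>0$ and $r(S,4u)\ge r(S,u)/4$. By (A2), each round has at most $9L/\pi\le L/(2\varepsilon)$ periods in $J_g$. We may therefore discard the first and last rounds that meet $J_g$. The remaining rounds are complete and lie inside $J_g$.

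For a remaining round $k$ we have $d_k\le c_{k-1}/2$. Hence $c_k\ge c_{k-1}/2$, and $d_k\le2\varepsilon c_k\ell_k/L$. Define
$$
y_k:=g+\frac{G(w_i)-G(\theta_k)}{2U}.
$$
For $t$ in this round,
$$
s_t=s(w_i,u_t)+\frac{G(w_i)-G(\theta_k)}{u_t}\ge y_k,
$$
so $g\le y_k\le\sigma_k\le1$. By (A2), also $\ell_kU/(U+V(\theta_k))\le9L$. If round $k+1$ also remains, the lower bound in (A3) therefore gives
$$
y_k-y_{k+1}\ge\varepsilon c_k\frac{U/2+V(\theta_k)}{2U}\ge\frac{\varepsilon c_k\ell_k}{36L}\ge\frac{d_k}{72}. \tag{A9}
$$

Group the remaining rounds according to which interval $[y,\frac{289}{288}y)$ contains $y_k$, where $y=g(289/288)^\nu$ and $\nu=0,1,\dots$. There are at most $C\log(2/g)$ nonempty groups. Each consists of consecutive rounds, say $h,\dots,k'$, and satisfies $y_h-y_{k'}\le y/288$. By (A9), $D_{h,k}\le y/4$ for $h\le k<k'$. We bound the length of a group in three parts.

- The last round $k'$ has at most $L/(2\varepsilon)$ periods.
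- Since $Q_k\ge Lm_q$, at most $48^2/(m_qy^2)$ rounds have $Q_{h,k}<48^2L/y^2$. Their total length is at most $CL/(m_q\pi y^2)$.
- Every other round has $c_k\ge y/2$ by (A5). By (A9), their total length $\ell$ satisfies $\varepsilon y\ell/(72L)\le y/288$, so $\ell\le L/(4\varepsilon)$.

Summing over the groups proves (A8).

We also have $|J_g|\le T_q$, and $\int_0^\infty\min\{T_q,K/g^2\}\,dg=2\sqrt{KT_q}$ for any $K>0$. Hence
$$
B_i=\int_0^1|J_g|\,dg\le C\Big(\frac L\varepsilon+\sqrt{\frac{LT_q}{m_q\pi_{i-1}}}\Big). \tag{A10}
$$

*Step 4: summation.* In (A7), the weights $\pi_{i-1}-\pi_i$ of the products with $\pi_{i-1}<18\varepsilon$ sum to at most $18\varepsilon$. For the other products we use (A10), together with
$$
\sum_i(\pi_{i-1}-\pi_i)\le p_q,\qquad \sum_i\frac{\pi_{i-1}-\pi_i}{\sqrt{\pi_{i-1}}}\le\int_0^{p_q}\frac{dx}{\sqrt x}=2\sqrt{p_q}.
$$
The near periods of stage $q$ thus contribute at most
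$$
C\Big(\varepsilon T_q+\frac L\varepsilon m_qp_q+\sqrt{LT_q\,m_qp_q}\Big). \tag{A11}
$$

Put $m_{-1}:=\rho^*(1/4)$. Since $S_{m_q}$ is optimal for the outside weight $U/2$,
$$
m_{q-1}\ge r(S_{m_q},U/4)=m_q\frac{U/2+V(m_q)}{U/4+V(m_q)}\ge m_q\Big(1+\frac{p_q}{4}\Big).
$$
It follows that $\sum_qm_qp_q\le4\sum_q(m_{q-1}-m_q)\le4$. By the Cauchy–Schwarz inequality, the sum of (A11) over all stages is at most $C(\varepsilon T+L/\varepsilon+\sqrt{LT})$. This is at most $C\sqrt{LT}$. □

**Proof of Theorem 1** Lemma 3 gives $\Delta_j(T)\le C\sqrt{LT}+6/T$, which proves (i). If all sellers use CDP, all assortments grow over time, so (i) applies to each seller.

It remains to bound the shortfall, and we may again assume $T\ge4L$. Let
$$
z_j:=\frac{v(\bar S_j)}{1+\sum_kv(\bar S_k)}
$$
be the market share of seller $j$ at $\bar S$. Then $\bar\rho_j\le z_j$ and $\sum_jz_j<1$. Recall that $\bar S_j=\{i\in\mathcal N_j:w_i>\bar\rho_j\}$.

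Call seller $j$ *small* if $z_j<\varepsilon$, and *large* otherwise. A small seller has $\Gamma_j(T)\le\varepsilon T$. Her threshold is always at least $\varepsilon>\bar\rho_j$, so she never offers a product outside $\bar S_j$.

There are fewer than $1/\varepsilon$ large sellers, so all of their events $\mathcal E$ hold with probability at least $1-6/(\varepsilon T^2)$. We claim that in this case $u_{j,t}\le\bar u_j$ for every large $j$ and every $t$.

If there is only one large seller, the claim holds because all her rivals are small. If there are at least two, each has $z_j<1-\varepsilon$, which is the hypothesis of Lemma 2(b). Initially all thresholds satisfy $\rho_{j,1}=1>\bar\rho_j$. Suppose that $\rho_{j,t}>\bar\rho_j$ for all $j$. Then $S_{j,t}\subseteq\bar S_j$, and hence $u_{j,t}\le\bar u_j$, for all $j$. Lemma 2(b) gives $\rho_{j,t+1}>\bar\rho_j$ for the large sellers, and this always holds for the small ones. The claim follows by induction.

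When $u_{j,t}\le\bar u_j$, we have $\rho_j^*(u_{j,t})\ge\bar\rho_j$. Every large seller therefore satisfies
$$
\Gamma_j(T)\le\Delta_j(T)+\frac{6}{\varepsilon T}\le\Delta_j(T)+6,
$$
which completes the proof of (ii). □

## APPENDIX B: PROOF OF THE RESULT IN SECTION 3.3

**Proof of Theorem 2** Let $\eta:=\sqrt{\log T/(8T)}\le1/4$. Seller 1 owns products 1 and 2, and seller 2 owns product 3. The two markets, labelled $+$ and $-$, have
$$
w=(1,\tfrac13,1),\qquad v^\pm=(1\pm\eta,1,1).
$$
Every best response includes the seller's product of revenue one. When only products 1 and 3 are offered, seller 1 earns $(1\pm\eta)/(3\pm\eta)$. This exceeds $1/3$ in market $+$ and is below $1/3$ in market $-$. Each market thus has a unique equilibrium, and product 2 belongs to it only in market $-$.

Let $R$ be the largest regret or shortfall over both sellers and both markets. Let $K$ count the periods in which all three products are offered, and let $K_0$ count those in which product 1 or product 3 is missing.

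Adding a missing product 1 gains seller 1 at least $\frac34\cdot\frac23/\frac{17}4>\frac19$. Adding a missing product 3 gains seller 2 at least $\frac4{17}$. Hence $\mathbb E_\pm K_0\le18R$.

In market $+$ we have $\bar\rho_2=1/(3+\eta)$. When all products are offered, seller 2 earns $1/(4+\eta)\le\bar\rho_2-1/14$. She never earns more than $1/2\le\bar\rho_2+1/5$. Thus $R\ge\mathbb E_+K/14-\mathbb E_+K_0/5$, which gives
$$
\mathbb E_+K\le65R. \tag{B1}
$$

In market $-$, when only products 1 and 3 are offered, adding product 2 gains seller 1
$$
\frac1{4-\eta}\Big(\frac13-\frac{1-\eta}{3-\eta}\Big)\ge\frac\eta{18}.
$$
Therefore
$$
\mathbb E_-[T-K]\le18R+\frac{18R}\eta\le\frac{23R}\eta. \tag{B2}
$$

Suppose that $R\le\eta T/92$, and let $A:=\{K\ge T/2\}$. By Markov's inequality, (B1) and (B2) give $\mathbb P_+(A)\le2\eta$ and $\mathbb P_-(A)\ge1/2$. The data-processing inequality for the Kullback–Leibler divergence yields
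$$
\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\ge\mathbb P_-(A)\log\frac1{\mathbb P_+(A)}-\log2\ge\frac14\log\frac{2T}{\log T}-\log2. \tag{B3}
$$

For fixed assortments, the choice distribution is an exponential family in $\log v_1$. Its sufficient statistic is an indicator and so has variance at most $1/4$. The divergence per period is therefore at most
$$
\frac18\Big(\log\frac{1+\eta}{1-\eta}\Big)^2\le\frac18\Big(\frac{8\eta}3\Big)^2\le\eta^2.
$$
The chain rule, applied to the joint history of both sellers, gives $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le T\eta^2=\frac18\log T$. This contradicts (B3) for large $T$. Hence $R>\eta T/92\ge\sqrt{T\log T}/300$.

Finally, if products 1 and 3 are always offered, then $K_0=0$ and $\Delta_1(T)=\Gamma_1(T)$. The argument then uses only shortfalls, as claimed in Section 3.3. □

## APPENDIX C: PROOF OF THE RESULT IN SECTION 4

**Proof of Theorem 3** We begin with two facts about SAP. The weight of $X_\tau$ in the threshold $\rho_t$ is
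$$
\gamma_{\tau,t}:=a_\tau\prod_{\tau<l<t}(1-a_l),\qquad 1\le\tau<t.
$$
These weights sum to $1-\prod_{l<t}(1-a_l)$, which tends to one. Since $\alpha\ge1$, we have $a_\tau(1-a_{\tau+1})\le a_{\tau+1}$. The weights are thus nondecreasing in $\tau$ and at most $a_{t-1}$.

The first fact follows at once. The threshold tends to $0$ if all revenues are zero, and to $1/2$ if revenues alternate between zero and one. Both limits are uniform in the initial threshold.

For the second fact, fix a time $t_0$, write $r_{j,t}:=r_j(S_{j,t},u_{j,t})$, and define
$$
\tilde\rho_{j,t_0}:=\rho_{j,t_0},\qquad \tilde\rho_{j,t+1}:=(1-a_t)\tilde\rho_{j,t}+a_tr_{j,t}.
$$
Then $\rho_{j,t}-\tilde\rho_{j,t}=\sum_{\tau=t_0}^{t-1}\gamma_{\tau,t}(X_{j,\tau}-r_{j,\tau})$, and $\sum_\tau\gamma_{\tau,t}^2\le a_{t-1}$. By Azuma's inequality, this difference exceeds $t^{-1/4}$ in absolute value with probability at most $2\exp(-t^{-1/2}/(2a_{t-1}))$. These probabilities are summable. So if $t_0$ is large enough, depending only on $\alpha$ and $\beta$, then conditionally on any history before $t_0$, with probability at least $1/2$,
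$$
|\rho_{j,t}-\tilde\rho_{j,t}|\le t^{-1/4}\qquad\text{for }j=1,2\text{ and all }t\ge t_0. \tag{C1}
$$

In both markets below, each seller has a *premium* product with $w=v=1$, which SAP always offers.

*Part (i).* Give each seller one further product, with $w=1/5$ and $v=6$. The best equilibrium consists of the premium products alone, and $\bar\rho_j=1/3$. Since $u_{j,t}\ge2$, we always have $r_{j,t}\le1/3$. When all four products are offered, each seller earns $11/75<3/20$.

With probability at least $15^{-t_0}/2$, the first $t_0-1$ customers buy nothing and (C1) holds. Take $t_0$ so large that this forces $\rho_{j,t_0}\le3/20$, and that $t_0^{-1/4}\le1/20$. By induction, $\tilde\rho_{j,t}\le3/20$ and $\rho_{j,t}\le1/5$ for both sellers and all $t\ge t_0$. All four products then remain on offer, so
$$
\Gamma_j(T)\ge\frac{15^{-t_0}}2\Big(\frac13-\frac{11}{75}\Big)(T-t_0).
$$

*Part (ii).* Let $n:=\lceil800\alpha(1+\log T)\rceil$. Give each seller $n$ further products, each with preference parameter $1/n$. Their revenues are defined recursively by
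$$
f_0:=\frac13,\qquad w_k:=f_{k-1}+\frac1n,\qquad f_k:=\frac{n+w_1+\dots+w_k}{3n+2k}\qquad(k=1,\dots,n).
$$
Thus $f_k$ is each seller's revenue when both offer their first $k$ further products. The recursion gives
$$
f_{k-1}-f_k=\frac{f_{k-1}-1/n}{3n+2k}.
$$
By induction, $2/9\le f_k\le1/3$ and
$$
\frac1{25n}\le f_{k-1}-f_k\le\frac1{9n}. \tag{C2}
$$
In particular the $w_k$ decrease, and $w_n\le1/3-1/30$.

If a seller offers her first $k$ further products and her rival offers his first $l$, she earns
$$
f_k\,\frac{3n+2k}{3n+k+l}. \tag{C3}
$$
When $k\le l$ and $k<n$, this is at most $f_k=w_{k+1}-1/n$. Adding product $k+1$ then gains her at least $1/(5n^2)$. It follows that $\bar S$ contains all products and is the unique equilibrium. It also follows that the two sellers together incur regret at least $1/(5n^2)$ in each period in which both thresholds exceed $w_n$. We show that, with probability bounded away from zero, this is the case from $t_0$ until $T$.

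Consider such a period. Put $x_j:=\min\{\rho_{j,t},1/3\}$ and $x:=\min\{x_1,x_2\}$. If seller $j$ offers $k$ further products, then
$$
f_k\le x_j\le f_k+2/n.
$$
For $k=0$ this holds because $\rho_{j,t}>w_1>1/3$. For $k\ge1$ it follows from $w_{k+1}<\rho_{j,t}\le w_k$ and (C2). If her rival offers $l$ further products, (C2) and (C3) give
$$
r_{j,t}\ge f_k-\frac{(l-k)^+}{9n}\ge f_k-3(f_k-f_l)^+\ge3x-2x_j-\frac8n.
$$

Let $\tilde x_{j,t}:=\min\{\tilde\rho_{j,t},1/3\}$ and $\tilde x_t:=\min_j\tilde x_{j,t}$. If (C1) holds and $a_t\le1/3$, then
$$
\tilde\rho_{j,t+1}\ge(1-3a_t)\tilde x_{j,t}+3a_t\tilde x_t-a_t\Big(\frac8n+5t^{-1/4}\Big),
$$
and consequently
$$
\tilde x_{t+1}\ge\tilde x_t-a_t\Big(\frac8n+5t^{-1/4}\Big). \tag{C4}
$$

With probability at least $5^{-t_0}/2$, the first $t_0-1$ customers alternate between the two premium products and (C1) holds. Take $t_0$, independently of $T$, so large that this forces $\tilde x_{t_0}=1/3$, and that
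$$
a_{t_0}\le\frac13,\qquad t_0^{-1/4}+5\sum_{t\ge t_0}a_tt^{-1/4}\le\frac1{100}.
$$
The choice of $n$ gives $\frac8n\sum_{t\le T}a_t\le\frac1{100}$. Induction using (C1) and (C4) now shows that both thresholds stay at least $1/3-1/50>w_n$ for $t_0\le t\le T$. Therefore
$$
\Delta_1(T)+\Delta_2(T)\ge\frac{5^{-t_0}}2\cdot\frac{T-t_0}{5n^2}\ge\frac{cT}{\log^2T}
$$
for all sufficiently large $T$. □
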